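# Unique Network Expansions of Dynamical Systems at the Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dingankar and Sandberg showed that continuity in a weighted norm characterizes the input-output maps that tensor product networks can approximate. For the full class of inputs obeying given amplitude and Lipschitz bounds, we replace approximation by exact representation. One sequence of neurons, with specially constructed activation functions, serves for all maps and all Banach output spaces. Each continuous map has a unique uniformly convergent expansion, whose truncation error is bounded in terms of the map's modulus of continuity and the entropy of the inputs. For constant positive bounds, inputs of $m$ variables, and a weight that is $O(|\alpha|^{-s})$ with $s>1$, the $\ell$-term error for Lipschitz maps is $O((\log \ell)^{-1/m})$. In that case no network of $\ell$ neurons has a better worst-case order, even if its weights and activation functions are fitted to the map.

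## I. Introduction

Let $G$ be the input-output map of a time-varying nonlinear system, taking a compact set $B$ of inputs into a Banach space $E$. By the theorem of Dingankar and Sandberg [1], $G$ is continuous exactly when it can be uniformly approximated by tensor product networks. When the input functionals $y_i$ are linear, such a network can be written

$$\sum_{i=1}^{\ell}u_i[y_i(\cdot)]\,v_i, \tag{1}$$

with continuous $u_i:\mathbb R\to\mathbb R$ and $v_i\in E$. The theorem gives no bound on $\ell$, and the entire network may change with $G$ and with the tolerance.

We ask whether the $u_i$ and $y_i$ can be fixed once and for all, so that every continuous $G$ has exactly one expansion

$$G(x)=\sum_{i=1}^{\infty}u_i[y_i(x)]\,v_i,\qquad x\in B, \tag{2}$$

and whether its partial sums can converge as fast, in the worst case, as the best networks (1). Theorem 1 gives such an expansion, with an error bound, for the full input classes of [1]. Theorem 2 shows that the bound has the best possible order for uniformly bounded, uniformly Lipschitz inputs when the weight decays fast enough.

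Density theorems related to [1] are given in [2], [3], [4], and an integral representation is given in [5]. For Lipschitz functionals of Lipschitz inputs on a cube, the networks of Mhaskar and Hahm [6] and the deep networks of [7] have error $O((\log\log\ell/\log\ell)^{1/m})$ with $\ell$ parameters. Lower bounds are proved in [6] for continuously selected parameters and in [8] for quantized ones. None of these results gives a unique expansion.

For $E=\mathbb R$, (2) says that the neurons form a Schauder basis of $\mathcal C(B)$. That this space has some basis is classical [9]. Ganesh, Bose and Rajagopalan [10] study neuron bases of $\mathcal C[0,1]$, and [11], [12] give network bases of Lebesgue spaces on cubes. We know of no published basis of single neurons for the uniform norm on an infinite-dimensional input class.

## II. Preliminaries

The setting is that of [1]. Let $D=\mathbb R_+^m$, and let $w:D\to(0,1]$ be continuous and tend to zero at infinity. The space $X_w$ consists of the continuous $x:D\to\mathbb R^n$ for which $\|x\|_w=\sup_\alpha w(\alpha)\|x(\alpha)\|$ is finite. Its dual is $X_w^*$.

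Let $\lambda:\mathbb R_+\to\mathbb R_+$. Let $r:D\to\mathbb R_+$ be a continuous nondecreasing function of $\max_i\alpha_i$ such that $rw$ tends to zero at infinity. We take $B$ to be the set of **all** $x\in X_w$ such that:

1. $\|x(\alpha)\|\le r(\alpha)$ for $\alpha\in D$.
2. $\|x(\alpha)-x(\beta)\|\le\lambda(a)|\alpha-\beta|$ for $a\ge0$ and $\alpha,\beta\in[0,a]^m$.

This set is convex and symmetric, and it is compact [1]. We assume that $B\ne\{0\}$.

For real functions on $B$, $\|f\|$ is the supremum norm and $\|f\|_L=\|f\|+\operatorname{Lip}f$. The modulus of continuity of $G$ is denoted by $\omega(G,\cdot)$. A *neuron* is a function $u[y(\cdot)]$ on $B$, with $u$ continuous and $y\in X_w^*$.

Let $\mathcal N(\epsilon)$ be the least number of closed balls of radius $\epsilon$ that cover $B$. An *entropy gauge* is a positive nonincreasing function $\eta$ on $[1,\infty)$ that tends to zero and satisfies

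$$\log\mathcal N(\eta(t))\le t,\qquad \inf_t\eta(2t)/\eta(t)>0.$$

A gauge always exists. Compactness gives a function $\eta_0$ with all the properties but the last, and then $\eta(t)=t^{-1}\sup_{1\le s\le t}s\eta_0(s)$ is a gauge.

Suppose, for example, that $r$ and $\lambda$ are positive constants and $w(\alpha)=O(|\alpha|^{-s})$ with $s>1$. On a unit cube, a bounded Lipschitz class has entropy $O(\epsilon^{-m})$ in the supremum norm [13]. Summing over the unit cubes $Q$ of $D$ gives $\log\mathcal N(\epsilon)\le C\sum_Q(\max_Q w/\epsilon)^m=O(\epsilon^{-m})$. Thus we can take

$$\eta(t)=Ct^{-1/m}. \tag{3}$$

We also need a measure of complexity. Put $\Lambda(t)=\max(1-|t|,0)$. An *atom* is a finite product of functions $\Lambda(y(\cdot)+c)$ with $y\in X_w^*$ and $c\in\mathbb R$. In particular, $1$ is an atom. A family of functions has *size* at most $M$, where $M\ge2$, if it has at most $M$ members and each is a linear combination of at most $M$ atoms, with at most $M$ factors per atom and coefficients bounded by $M$.

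A *partition* is such a family whose members are nonnegative and sum to $1$ on $B$. The *product* of several partitions consists of all products of one member from each. Its size is at most the product of their sizes. A partition *resolves* a finite family $\mathcal F$ *to within* $\delta$ if $\sum_{f\in\mathcal F}|f(x)-f(x')|\le\delta$ whenever some member of the partition is positive at both $x$ and $x'$.

## III. Representation of Continuous Input-Output Maps

### A. The expansion theorem

**Theorem 1** *Let $B$ be as in Section II, and let $\eta$ be an entropy gauge. There are neurons $f_1,f_2,\dots$ and a constant $C$ such that, for every real Banach space $E$ and every $G:B\to E$, the following are equivalent.*

1. *$G$ is continuous with respect to $\|\cdot\|_w$.*
2. *There are $v_1,v_2,\dots$ in $E$ such that $G_\ell=\sum_{i\le\ell}f_i(\cdot)v_i$ converges to $G$ uniformly on $B$.*

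*In that case the $v_i$ are unique. They are the integrals of $G$ against finite signed measures that do not depend on $G$ or $E$, and*

$$\sup_{x\in B}\|Gx-G_\ell x\|_E\le C\,\omega\big(G,\eta(\log\ell)\big),\qquad \ell\ge3. \tag{4}$$

*Proof:* Condition 2 implies Condition 1 by uniform convergence. We derive the rest from a scalar statement.

**Proposition:** $\mathcal C(B)$ has a Schauder basis of neurons, with $f_1=1$, whose partial sum operators $P_\ell$ satisfy $\|f-P_\ell f\|\le C\eta(\log\ell)\|f\|_L$ for Lipschitz $f$ and $\ell\ge3$.

Assume this for the moment. Since $P_\ell1=1$, we may replace $\|f\|_L$ by $\operatorname{Lip}f$. Given $f\in\mathcal C(B)$, put $\epsilon=\eta(\log\ell)$ and $\omega=\omega(f,\epsilon)$. By convexity, $|f(x)-f(x')|\le\omega(1+\|x-x'\|_w/\epsilon)$. Hence the function

$$x\mapsto\inf_{x'\in B}\big[f(x')+\omega\|x-x'\|_w/\epsilon\big]$$

is within $\omega$ of $f$ and has Lipschitz constant at most $\omega/\epsilon$. The $P_\ell$ are uniformly bounded, so $\|f-P_\ell f\|\le C\omega$.

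Now represent the coefficient functionals by measures, and let the $v_i$ be the corresponding Bochner integrals of $G$. For $\varphi\in E^*$ we have $\varphi\circ G_\ell=P_\ell(\varphi\circ G)$. Taking the supremum over $\|\varphi\|\le1$ gives (4). Composing any other expansion with each $\varphi$ gives uniqueness.

*Proof of the Proposition:* We first build a basis with the required rate on an enlargement of $B$ by auxiliary points. We then transfer it to $B$ and perturb it into a basis of neurons. The argument uses several classical ideas: interpolating bases built from partitions of unity [9], Pełczyński's repetition of a finite sum in many small portions [14], absorption of a complemented copy of $c_0$, and stability of bases under small perturbations [15].

The first two lemmas are proved in Appendices A and B. In Lemmas 2 and 3 and in Steps 1 and 2, exponents denoted by $C$ are absolute constants.

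**Lemma 1** *For each $t\ge1$ there is a partition of size at most $e^{(2n+1)t}$, each member of which is positive only on a set of diameter at most $30\sqrt n\,\eta(t)$.*

**Lemma 2** *For $0<\delta\le1/2$, an atom with $N$ factors is uniformly within $\delta$ of a linear combination of at most $(N/\delta)^C$ one-factor atoms, with coefficients bounded by $1$.*

Let $\pi:X_w\to\mathbb R^d$ be bounded and linear, with components linearly independent on $B$. Call a unit vector $a$ *exposing* if $a\cdot u$ has only one maximizer $u$ in $\pi(B)$. Almost every unit vector is exposing, since the support function of $\pi(B)$ is differentiable almost everywhere.

Given such an $a$, choose $z\in B$ that maximizes $a\cdot\pi z$. A *cell* of order $R$ in direction $a$ is a neuron

$$\sigma(x)=\Omega\big(a\cdot\pi(x-z)\big),\qquad \Omega(t)=\frac1R\sum_{i=1}^R\big[\chi(t/\rho_i)-\chi(t/\rho_{R+i})\big],$$

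where $\chi(t)=2\Lambda(t/2)-\Lambda(t)$, $0<2\rho_{i+1}<\rho_i$, and $4\rho_1<a\cdot\pi z$.

We have $0\le\Omega\le1$. On the positive axis, $\Omega$ changes only on the *ramps* $[\rho_i,2\rho_i]$, and by $1/R$ on each. The cell vanishes on $\frac12B$ and at $z_\sigma:=z$. It equals $1$ at $p_\sigma:=(1-\rho_R/(a\cdot\pi z))z$. Put $\delta_\sigma=\|p_\sigma-z_\sigma\|_w$.

The image under $\pi$ of the support of $\sigma$ is compact, misses $\pi z$, and shrinks toward $\pi z$ as $\rho_1\to0$. We can therefore choose finitely many cells in prescribed exposing directions, one after another, so that their supports are disjoint and miss a given finite set containing all the $z_\sigma$. Each $\delta_\sigma$ can be made as small as we wish when its turn comes.

**Lemma 3** *(i) Let $b_1,\dots,b_R$ be unit vectors, with $R\ge d$, any $d$ of which are linearly independent. Put $\sigma^{(s)}(x)=\Omega(b_s\cdot\pi(x-z))$. For every admissible $\rho_1$, the other $\rho_i$ can be chosen so that $\sum_{s=1}^R|\sigma-\sigma^{(s)}|\le d$ on $B$.*

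*(ii) For integers $M,I\ge2$, a family of at most $M$ disjointly supported cells of order $R\le M$ is resolved to within $1/I$ by a partition of size at most $(MI)^C$.*

*Proof of the Lemma:* (i) By linear independence there is a $\kappa\in(0,1]$ such that, for each $u$, the inequality $|b_s\cdot u|\ge\kappa|u|$ fails for at most $d-1$ indices $s$. For $t>0$ let

$$\mu(t)=\min\big(\kappa t,\ \inf\{a\cdot\pi(z-x):x\in B,\ |\pi(x-z)|\ge t\}\big).$$

This function is nondecreasing, and it is positive because $a$ is exposing. Choose $2\rho_{i+1}<\mu(\rho_i)$. Then $[\mu(t),t]$ meets at most one ramp.

If $t=|\pi(x-z)|>0$, this interval contains $|a\cdot\pi(x-z)|$ and all but at most $d-1$ of the $|b_s\cdot\pi(x-z)|$. The sum is therefore at most $(d-1)+R(1/R)$. If $t=0$, every term vanishes.

(ii) Take the functions $\Lambda(2RI\sigma-i)$, for each cell $\sigma$ and $1\le i\le2RI$, together with $1$ minus their sum. By disjointness these form a partition with the stated resolution.

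The even function $\Lambda(2RI\Omega(t)-i)$ is a signed sum of at most four trapezoids

$$\frac{t_2\Lambda(t/t_2)-t_1\Lambda(t/t_1)}{t_2-t_1},$$

where $[t_1,t_2]$ is one of $2I$ equal parts of a ramp. Since $t_2/(t_2-t_1)\le4I$, the size bound follows. $\square$

We return to the Proposition. Fix $y_0\in X_w^*$ having a unique maximizer $x^*$ on $B$, with $y_0(x^*)=1$. To obtain it, take a bounded sequence $(\varphi_i)$ in $X_w^*$ that separates the points of $B$. By Mazur's theorem [16], a continuous convex function on a separable Banach space has a point of Gâteaux differentiability. At such a point of the function $\beta\mapsto\max_B\sum_i\beta_i\varphi_i$ on $\ell^1$, the maximizer is unique.

Let $\Gamma\ge2$ be an absolute integer, determined in Step 2, and put $\epsilon_k=30\sqrt n\,\eta(\Gamma^{k-1})$. Choose $0<\gamma\le1/8$ so that $\epsilon_{k+1}\ge4\gamma\epsilon_k$ for all $k\ge1$. Put

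$$\theta=\gamma^3/120,\qquad M_k=M_0^{\Gamma^k},$$

where $M_0$ is an integer with $M_0\ge\max(\theta^{-3},e^{2n+1})$.

The construction proceeds in stages $k=1,2,\dots$. Stage $k$ produces a family of cells and two partitions $\phi^k$ and $\psi^k$. Their sizes, the number of cells, and the order of the cells will be at most $M_k$. We usually suppress the index $k$.

**Step 1: The main partition.** Let $k^*$ be the largest $j\in\{0,\dots,k-1\}$ with the following property. For every $k'\ge k$, the family of all members of $\phi^1,\psi^1,\dots,\phi^j,\psi^j$ is resolved to within $\theta^{k'}/2$ by some partition of size at most $M_{k'-1}$. We call the partitions of stages $1,\dots,k^*$ *retired* at stage $k$.

The number $k^*$ is nondecreasing in $k$, and it tends to infinity. Indeed, for fixed $j$ the members are Lipschitz functions of finitely many linear functionals. Products of hat functions on a uniform grid resolve them with size $\exp(O(k'))$, which is eventually below $M_{k'-1}$.

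Let $\phi^k$ be the product of:

- the partition of Lemma 1 for $t=\Gamma^{k-1}$;
- a partition of size at most $M_{k-1}$ that resolves the members of the retired partitions to within $\theta^k/2$;
- for each earlier stage, the partition of Lemma 3(ii) for its cells, with $I=\lceil2k\theta^{-k}\rceil$.

Thus $\phi^k$ resolves all earlier cells and all members of retired partitions, taken together, to within $\theta^k$.

Let $(\Phi_q)_{q\in Q_k}$ be the product of $\phi^k$ with all $\phi^j$ and $\psi^j$ for $k^*<j<k$, omitting members that vanish on $B$. Choose $x_q\in B$ with $\Phi_q(x_q)>0$. Since $\prod_{j<k}M_j\le M_{k-1}^2$ and $\theta^{-k^2}\le M_{k-1}$, both $\phi^k$ and $(\Phi_q)$ have size at most an integer $M=M_{k-1}^C$.

**Step 2: The cells.** By Lemma 2 there are multiples $h_{qj}$ of one-factor atoms, for $1\le j\le J\le M^C$, such that

$$\|h_{qj}\|\le M,\qquad \Big\|\sum_jh_{qj}-\Phi_q\Big\|<M^{-3}. \tag{5}$$

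Let the components of $\pi$ form a basis for the span, on $B$, of $y_0$ and the functionals occurring in the $h_{qj}$. Then $d\le MJ+1$. After a small perturbation that preserves (5), each $h_{qj}$ is a function of $a_{qj}\cdot\pi x$ with $a_{qj}$ exposing. Let $a_{q0}$ be the exposing vector for which $a_{q0}\cdot\pi x$ is a positive multiple of $y_0(x)$ on $B$.

Put $N=M^3J$ and $R=M^4N^2(J+1)d$. Choose exposing vectors $b_1,\dots,b_R$, any $d$ of which are linearly independent.

For $q\in Q_k$, $1\le i\le N$ and $0\le j\le J$, choose a cell $\sigma_{qij}$ of order $R$ in direction $a_{qj}$, as in Lemma 3(i). Define

$$\Theta_{qis}=\frac1R\sum_{j=0}^J\sum_{i'\ge i}\big(\sigma_{qi'j}-\sigma_{qi'j}^{(s)}\big).$$

By the lemma and the choice of $R$,

$$\sum_{q,i,s}|\Theta_{qis}|\le M^{-3}\quad\text{on }B. \tag{6}$$

After all these cells have been chosen, choose a cell $\tilde\sigma_{qis}$ of order $R$ in direction $b_s$ for each $q,i,s$.

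The cells of this stage are to have disjoint supports. They are to vanish at all $x_q$ and $z_\sigma$ of this and earlier stages, and at all $p_\sigma$ of earlier stages. We also require

$$\delta_\sigma\le\min\Big(\epsilon_k,\ \frac{\theta^k}{A_k},\ \frac{c_*2^{-k}}{kA_kA_\sigma}\Big). \tag{7}$$

Here $A_k$ is $1$ plus the sum of the Lipschitz constants of all earlier cells and all members of the $\phi^j,\psi^j$ with $j<k$. For the cells $\sigma_{qij}$, we put $A_\sigma=\sum_q(\|\Phi_q\|_L+\sum_j\|h_{qj}\|_L)$. For the cells $\tilde\sigma_{qis}$, we add $\sum_{q,i,s}\|\Theta_{qis}\|_L$ to this number. The constant $c_*>0$, specified in Step 6, depends only on $\gamma$ and $\|y_0\|\|x^*\|_w$. Each bound in (7) is thus known before the cell is chosen.

Finally, put

$$\Delta_q=\sum_jh_{qj}-\Phi_q+\gamma\sum_{i,s}\Theta_{qis},\qquad \psi^k_{q\pm}=\frac1{2|Q_k|}\pm\frac{\Delta_q}{2\gamma}.$$

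By (5) and (6), $\|\Delta_q\|\le2M^{-3}\le\gamma/|Q_k|$. Hence $\psi^k$ is a partition, and $\Delta_q=\gamma(\psi^k_{q+}-\psi^k_{q-})$.

All sizes and counts in this stage are bounded by an absolute power of $M_{k-1}$. Fix $\Gamma$ so that they are at most $M_k$, and so that $|Q_k|$ plus twice the number of cells is at most $M_k$.

**Step 3: A triangular system on an enlarged set.** Adjoin to $B$ disjoint finite sets $V_0,V_1,\dots$ of auxiliary points. Each auxiliary point $\xi$ has a *base* $\bar\xi\in B$.

The set $V_0$ is one point with base $0$. The set $V_k$ consists of the labels $q\in Q_k$, with bases $x_q$, and two points $\hat z_\sigma,\hat p_\sigma$ for each cell of stage $k$, with bases $z_\sigma,p_\sigma$. Write $V_{\le k}=V_0\cup\dots\cup V_k$, and put $\bar x=x$ for $x\in B$.

Let $\hat{\mathcal C}$ be the space of real functions $g$ on the enlarged set for which $g|_B$ is continuous and $g(\xi)-g(\bar\xi)\to0$ along the auxiliary points. It is a Banach space in the supremum norm.

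Extend each cell by $\sigma(\xi)=\sigma(\bar\xi)$. Regard each $\phi^j$ and $\psi^j$ as a map into probability vectors, and extend it by the same rule, with one exception. At $q\in Q_k$, each of these partitions that occurs in the product defining $\Phi_q$ takes as its value the unit vector marking the member used in $\Phi_q$.

Extend $\Phi_q$ as a product, and extend $\Delta_q$ as $\gamma(\psi^k_{q+}-\psi^k_{q-})$. Then $\Phi_q(\xi)>0$ implies $\Phi_q(\bar\xi)>0$, and everywhere

$$\sum_{q\in Q_k}\Phi_q=1,\qquad \sum_{q\in Q_k}|\Delta_q|\le\gamma. \tag{8}$$

The extensions belong to $\hat{\mathcal C}$ because each partition is eventually retired. Let $\Phi_q^\circ$ and $\Delta_q^\circ$ be these functions reset to zero on $V_{\le k}$.

We now list functions, each with a *node*. The list begins with the constant $1$, whose node is the point of $V_0$. Stage $k$ first contributes

- **(a)** for each cell, $\mathbf 1_{\hat z_\sigma}+\mathbf 1_{\hat p_\sigma}$, with node $\hat z_\sigma$;
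- **(b)** for each $q$, $\ \mathbf 1_q-\gamma\sum_{i,s}\mathbf 1_{\hat p_{\tilde\sigma_{qis}}}+\Delta_q^\circ$, with node $q$.

It then makes passes $i=1,\dots,N$. Pass $i$ contributes, in this order,

- **(c)** for each $q,s$, $\ \tilde\sigma_{qis}-\frac1R\sum_{j=0}^J\sum_{i'\ge i}\sigma_{qi'j}$, with node $\hat p_{\tilde\sigma_{qis}}$;
- **(d)** for each $q,j$, $\ \sum_{i'\ge i}\sigma_{qi'j}$, plus $\Phi_q^\circ/(\gamma N)$ if $j=0$, with node $\hat p_{\sigma_{qij}}$.

Call the whole list $F_1,F_2,\dots$. Each $F_\ell$ equals $1$ at its own node and $0$ at all earlier nodes. Thus $g\in\hat{\mathcal C}$ can have only one expansion in the $F_\ell$: each coefficient must be the value, at its node, of $g$ minus the preceding terms.

**Step 4: Convergence.** Define coefficients by this rule. Let $e_k$ be the remainder after stage $k$, with $e_0$ the remainder after the constant term. Then $e_k$ vanishes on $V_{\le k}$. Within stage $k$ write

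$$e=e_{k-1},\qquad \tau(\sigma)=e(\hat p_\sigma)-e(\hat z_\sigma),\qquad \tau=\max_\sigma|\tau(\sigma)|\le2\|e\|.$$

The coefficients of (a) and (b) are $e(\hat z_\sigma)$ and $e(q)$. Evaluation at the nodes shows that the coefficients $\tilde c_{qis}$ of (c) and $c_{qij}$ of (d) satisfy

$$\tilde c_{qis}=\gamma e(q)+\tau(\tilde\sigma_{qis}),\qquad \sum_{i'\le i}c_{qi'j}=\frac1R\sum_{i'\le i}\sum_s\tilde c_{qi's}+\tau(\sigma_{qij}). \tag{9}$$

Off $V_{\le k}$, the sum of all terms of the stage is therefore

$$S_k=\sum_q\beta_q\Phi_q+\sum_qe(q)\Delta_q+\sum_\sigma\beta_\sigma\sigma. \tag{10}$$

Here $\beta_q=(\gamma N)^{-1}\sum_ic_{qi0}$. The coefficient of $\tilde\sigma_{qis}$ is $\tilde c_{qis}$, and that of $\sigma_{qij}$ is $\tau(\sigma_{qij})$. By (9),

$$|\beta_q-e(q)|\le2\tau/\gamma,\qquad |\beta_\sigma|\le\gamma\|e\|+\tau. \tag{11}$$

In particular, all coefficients in (10) are bounded by $5\|e\|/\gamma$.

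If we stop partway through the stage, at most one pass is incomplete. By (9), each cell then has coefficient bounded by $\gamma\|e\|+2\tau$, and each $\Phi_q^\circ$ has coefficient bounded by $5\|e\|/\gamma$. Using (8) and the disjointness of the cells, we find that

$$\text{every partial sum of stage }k\text{ has norm at most }20\|e_{k-1}\|/\gamma. \tag{12}$$

For $\xi\notin V_{\le k}$ define $L_kF(\xi)=\sum_{q\in Q_k}\Phi_q(\xi)F(q)$. We claim that

$$|S_j-L_kS_j|\le15\gamma^{-1}\theta^k\|e_{j-1}\|\quad\text{off }V_{\le k},\qquad 1\le j<k. \tag{13}$$

Each of the first two sums in $S_j$ is a multilinear form in probability vectors supplied by distinct partitions of stages before $k$. Changing these vectors changes the form by at most its largest coefficient, in absolute value, times their total $\ell^1$ change.

At $\xi$ and at $q$, the retired partitions have their ordinary values at $\bar\xi$ and $x_q$. If $\Phi_q(\xi)>0$, these values differ by at most $\theta^k$ in total, by Step 1. Replace the values at $x_q$ by those at $\bar\xi$. The partitions that are not retired are unit vectors at $q$, and averaging them with the product weights $\Phi_q(\xi)$ then reproduces the form at $\xi$ exactly.

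For the third sum in $S_j$, we use the resolution of the earlier cells by $\phi^k$. This proves (13).

Now put

$$X_k=\frac{15}\gamma\sum_{1\le j<k}\|e_{j-1}\|,\qquad \omega_k=\omega(g|_B,\epsilon_k)+2\sup_{\xi\notin V_{\le k-1}}|g(\xi)-g(\bar\xi)|.$$

Off $V_{\le k-1}$, $e$ equals $g$ minus a constant minus $\sum_{j<k}S_j$. By Lemma 1 and (13), $|e-L_ke|\le\omega_k+\theta^kX_k$ off $V_{\le k}$.

At $\hat p_\sigma$ and $\hat z_\sigma$ every earlier $S_j$ has its value at the base. The same multilinear estimate and (7) give

$$|\tau(\sigma)|\le|g(\hat p_\sigma)-g(\hat z_\sigma)|+A_k\delta_\sigma X_k\le\omega_k+\theta^kX_k. \tag{14}$$

By (8) and (11), $|S_k-L_ke|\le2\gamma\|e\|+3\tau/\gamma$. Since $60k\theta^k/\gamma^2\le\gamma^k$, these estimates combine to give

$$\|e_k\|\le2\gamma\|e_{k-1}\|+4\omega_k/\gamma+\gamma^k\max_{j<k}\|e_j\|. \tag{15}$$

We have $\|e_0\|\le2\|g\|$ and $\omega_k\le6\|g\|$, so induction yields

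$$\|e_k\|\le48\|g\|/\gamma. \tag{16}$$

As $\omega_k\to0$, (15) now shows that $\|e_k\|\to0$. In view of (12), $(F_\ell)$ is a Schauder basis of $\hat{\mathcal C}$.

**Step 5: Removal of the auxiliary points.** Enumerate these points as $\xi_1,\xi_2,\dots$. Choose positive $t_\nu$ with $t_1\le1/4$ and $t_{\nu+1}\le t_\nu/4$. When $\xi_\nu\in V_k$ with $k\ge1$, require also that $t_\nu\|x^*\|_w\le\delta_\sigma$ for all cells of stage $k$. Put

$$W_\nu(x)=\Lambda\big(2y_0(x)/t_\nu-2\big),\qquad \mu_\nu(f)=f(t_\nu x^*)-f(0).$$

The $W_\nu$ have disjoint supports. Also, $\mu_\nu(W_{\nu'})$ is $1$ if $\nu=\nu'$ and $0$ otherwise. Define $T:\hat{\mathcal C}\to\mathcal C(B)$ by

$$Tg=g|_B+\sum_\nu\mu_\nu(g|_B)(W_{2\nu}-W_\nu)+\sum_\nu\big[g(\xi_\nu)-g(\bar\xi_\nu)\big]W_{2\nu-1}.$$

The series converge uniformly because their coefficients tend to zero. Substitution shows that $T$ is invertible, with $g=T^{-1}f$ given by

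$$g|_B=f+\sum_\nu\big[\mu_{2\nu}(f)-\mu_\nu(f)\big]W_\nu,\qquad g(\xi_\nu)=g(\bar\xi_\nu)+\mu_{2\nu-1}(f).$$

Thus $\|T^{-1}\|\le7$. For Lipschitz $f$ we have $|\mu_\nu(f)|\le t_\nu\|x^*\|_w\operatorname{Lip}f$, and hence

$$\operatorname{Lip}(g|_B)\le(1+4\|y_0\|\|x^*\|_w)\operatorname{Lip}f,\qquad |g(\xi_\nu)-g(\bar\xi_\nu)|\le t_\nu\|x^*\|_w\operatorname{Lip}f. \tag{17}$$

The sequence $(TF_\ell)$ is a basis of $\mathcal C(B)$, and we check that it has the rate in the Proposition. By (17) and (7), $\omega_k\le C\epsilon_k\|f\|_L$. Since $\epsilon_{k+1}\ge4\gamma\epsilon_k$, (15) and (16) give $\|e_k\|\le C\epsilon_k\|f\|_L$.

If $F_\ell$ belongs to stage $k$, then by (12) the $\ell$-term error is at most $C\epsilon_k\|f\|_L$. Moreover $\ell\le M_k^2$, so $\log\ell\le2\Gamma^k\log M_0$. The properties of a gauge now give $\epsilon_k\le C\eta(\log\ell)$.

**Step 6: Passage to neurons.** For every $g$, the difference $Tg-g|_B$ is a continuous function of $y_0$. It is zero for constants. It is also zero for cells, which vanish on $\frac12B$ and were extended through the bases.

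Define $f_\ell$ by adding to $TF_\ell$ the correction in the following table.

| Type of $F_\ell$ | Correction | $f_\ell$ is a function of |
|---|---|---|
| constant, or (a) | $0$ | $y_0(x)$ |
| (b) | $-\Delta_q$ | $y_0(x)$ |
| (c) | $\Theta_{qis}$ | $b_s\cdot\pi x$ |
| (d), $j=0$ | $-\Phi_q/(\gamma N)$ | $y_0(x)$ |
| (d), $j\ge1$ | $h_{qj}/(\gamma N)$ | $a_{qj}\cdot\pi x$ |

Every $f_\ell$ is a neuron, and $f_1=1$.

Given $f\in\mathcal C(B)$, let $K_kf$ be the sum of the corrections of stage $k$, each multiplied by the corresponding coefficient of $g=T^{-1}f$. By (9) and the definition of $\Delta_q$,

$$K_kf=\sum_q\Big[\sum_{i,s}\tau(\tilde\sigma_{qis})\Theta_{qis}+\sum_{j\ge1}\frac{\tau(\sigma_{qNj})-\tau(\sigma_{qN0})}{\gamma N}h_{qj}+\big(\beta_q-e(q)\big)\Big(\sum_{j\ge1}h_{qj}-\Phi_q\Big)\Big]. \tag{18}$$

From (5), (6), (11) and (16),

$$\|K_kf\|\le\frac{5\tau}{\gamma M}\le\frac{3360}{\gamma^2M_{k-1}}\|f\|\le2^{-k-1}\|f\|.$$

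For Lipschitz $f$, the first inequality in (14), together with (16) and (17), gives $|\tau(\sigma)|\le C_1kA_k\delta_\sigma\|f\|_L$. The constant $C_1$ depends only on $\gamma$ and $\|y_0\|\|x^*\|_w$. By (7),

$$|\tau(\sigma)|\le C_1c_*2^{-k}\|f\|_L/A_\sigma.$$

In (18), the $\Theta_{qis}$ are multiplied only by the numbers $\tau(\tilde\sigma_{qis})$. The definition of $A_\sigma$ and (11) therefore give $\|K_kf\|_L\le5\gamma^{-1}C_1c_*2^{-k}\|f\|_L$. We take $c_*=\gamma/(10C_1)$.

It follows that $K=\sum_kK_k$ has norm at most $1/2$ both on $\mathcal C(B)$ and on the space of Lipschitz functions. By the Neumann series, $I+K$ is invertible on both spaces. By construction, $f_\ell=(I+K)TF_\ell$.

Hence $(f_\ell)$ is a basis of $\mathcal C(B)$. If $P'_\ell$ denotes the partial sum operator of $(TF_\ell)$, then

$$I-P_\ell=(I+K)(I-P'_\ell)(I+K)^{-1},$$

so the rate of Step 5 is preserved. This proves the Proposition and the theorem. $\square$

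### B. Sharpness of the rate

In the case (3), Theorem 1 gives the error $O((\log\ell)^{-1/m})$ for Lipschitz maps. The next theorem shows that allowing the neurons to depend on $G$ does not improve this order. Its proof adapts Maiorov's method of counting the sign patterns of integrals of ridge sums [17].

**Theorem 2** *Let $r$ and $\lambda$ be positive constants. There is a $c>0$ such that, for every $\ell\ge3$, some $G:B\to\mathbb R$ with $\operatorname{Lip}G\le1$ has uniform distance at least $c(\log\ell)^{-1/m}$ from every sum of $\ell$ neurons.*

*Proof:* Divide $[0,1]^m$ into $d=k^m$ equal cubes. For $t\in[-1,1]^d$ define an input $x_t$ as follows. On the $i$th cube, its first component is $t_i\min(r,\lambda)$ times the distance to the boundary of that cube. All its other values are zero. Then $x_t\in B$, and $\|x_t-x_{t'}\|_w\ge c_1\|t-t'\|_\infty/k$ with $c_1>0$ independent of $k$.

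Let $\varphi$ be the probability density proportional to $(1-u^2)_+^3$. On $[-1,1]$, the functions $\varphi_\pm=\varphi\mp\varphi'/10+\varphi''/15$ are positive multiples of

$$(1-u^2)\big[u^4+0.6\pm0.6\,u(1-u^2)\big].$$

They are therefore probability densities, and their means are $\pm1/10$. For $s\in\{\pm1\}^d$, let $\nu_s$ have density $\prod_i\varphi_{s_i}(t_i)$.

By Hoeffding's inequality, a fraction at most $e^{-d/8}$ of all sign vectors has inner product greater than $d/2$ with a given one. Greedy selection thus gives a set $S$ of $P=\lfloor\exp(10^{-5}d)\rfloor$ sign vectors with pairwise inner products at most $d/2$. For $s\in S$ put

$$A_s=\{t\in[-1,1]^d:\ s\cdot t\ge0.09d,\ \ s'\cdot t\le0.06d\text{ for all }s'\in S\setminus\{s\}\}.$$

Hoeffding's inequality also gives $\nu_s(A_s)\ge1-P\exp(-5\cdot10^{-5}d)\ge0.9$ for large $d$. Distinct $A_s$ are at least $0.03$ apart in $\|\cdot\|_\infty$. Their images $A'_s$ in $B$ are therefore at least $2\delta$ apart, where $\delta=0.015c_1/k$.

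For any signs $(\varsigma_s)_{s\in S}$, the functional

$$G(x)=\sum_{s\in S}\varsigma_s\big(\delta-\operatorname{dist}(x,A'_s)\big)_+$$

has Lipschitz constant at most $1$, and $\varsigma_s\int G(x_t)\,d\nu_s\ge0.8\delta$.

Suppose that each such $G$ is at distance less than $\delta/2$ from a sum of $\ell$ neurons. We may take their activation functions to be polynomials. The integrals of these sums against the $\nu_s$ then realize all $2^P$ sign patterns.

At $x_t$, a neuron has the form $u(a\cdot t)$. Integration by parts shows that its integral against $\nu_s$ is a polynomial of degree at most $2d+1$, depending only on $s$, in the coordinates of $a$ and the numbers

$$\int u^{(j)}(a\cdot t)\prod_i\varphi(t_i)\,dt,\qquad 0\le j\le2d.$$

For a sum of $\ell$ neurons we thus have $P$ polynomials in $N=\ell(3d+1)$ variables.

By Warren's theorem [18], $P\ge N$ polynomials of degree at most $p$ in $N$ variables have at most $(4epP/N)^N$ strict sign patterns. Hence either $N>P$ or $2^P\le(4e(2d+1)P)^N$. For large $d$, both alternatives imply $\log\ell\ge10^{-6}d$. This is false when $k=\lceil C(\log\ell)^{1/m}\rceil$ with $C$ large, which proves the theorem. $\square$

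**Comments.** A single activation function suffices in Theorem 1. Each $y_i(B)$ is a compact interval, so the relevant parts of the $u_i$ can be laid on disjoint intervals tending to infinity, as in [19]. This gives one continuous $u$, depending on $B$ and $\eta$, and constants $c_i$ with $f_i=u[y_i(\cdot)+c_i]$.

The theorem of [1] also covers closed subsets of $B$. By Dugundji's theorem [20], a continuous map from such a subset into $E$ extends continuously to $B$, and so it too has an expansion (2). Truncating, approximating each $u_i$ by a sum of exponentials, and using the density hypotheses of [1] recovers that theorem. For proper subsets we assert neither uniqueness nor (4).

## IV. Conclusion

On the full input class $B$, one fixed infinite tensor product network represents every continuous input-output map. Only the output vectors depend on the system, and they do so uniquely and linearly. Greater accuracy is obtained by appending neurons, with no change to the existing terms. For constant positive $r$ and $\lambda$ and $w(\alpha)=O(|\alpha|^{-s})$ with $s>1$, this costs only a constant factor in the worst-case error for Lipschitz maps, compared with networks of the same size designed separately for each map.

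The constants obtained are large. We have not determined whether a standard activation function can be used, or whether the partial sums can be made causal when $G$ is causal.

## Appendix A

**Proof of Lemma 1**

Let $B_1$ be the class $B$ for $n=1$. The components of each element of $B$ lie in $B_1$, and $B_1$ embeds isometrically in $B$. Put

$$\rho(\alpha,\beta)=\sup_{x\in B_1}|x(\alpha)-x(\beta)|,\qquad \rho_0(\alpha)=\sup_{x\in B_1}|x(\alpha)|,\qquad \epsilon=5\eta(t).$$

Choose points $\alpha_1,\alpha_2,\dots$ successively. At each step, call $\alpha$ *eligible* if $w(\alpha)\rho_0(\alpha)>\epsilon$ and $w(\alpha)\rho(\alpha,\alpha_i)>\epsilon$ for every point already chosen. Choose an eligible point whose weight is at least half the supremum of the eligible weights.

Write $w_i=w(\alpha_i)$. Then $w_j\le2w_i$ for $j>i$, and so $\rho(\alpha_i,\alpha_j)>\epsilon/(2w_i)$ whenever $i\ne j$.

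Suppose that $d$ points have been chosen. For $I\subset\{1,\dots,d\}$ put

$$x_I=\max_{i\in I}\big(\epsilon/(2w_i)-\rho(\cdot,\alpha_i)\big)_+,\qquad x_\emptyset=0.$$

This function is $1$-Lipschitz for the pseudometric $\rho$, so it satisfies Condition 2 of Section II. It satisfies Condition 1 because $\epsilon/w_i<\rho_0(\alpha_i)\le r(\alpha)+\rho(\alpha,\alpha_i)$.

Evaluation at the $\alpha_i$ shows that the $x_I$ are at least $\epsilon/2>2\eta(t)$ apart. Hence $2^d\le e^t$, and the selection stops. Let $d$ now be the final number of points.

Each $\alpha$ either satisfies $w(\alpha)\rho_0(\alpha)\le\epsilon$, or was eligible until some $\alpha_i$ was chosen. In the second case $w(\alpha)\le2w_i$ and $w(\alpha)\rho(\alpha,\alpha_i)\le\epsilon$. Therefore

$$\|x-x'\|_w\le2\max_iw_i|x(\alpha_i)-x'(\alpha_i)|+2\epsilon,\qquad x,x'\in B_1.$$

With $x^j$ denoting the $j$th component of $x\in B$, take those atoms

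$$\prod_{i\le d,\ j\le n}\Lambda\big(w_ix^j(\alpha_i)/\epsilon-\nu_{ij}\big),\qquad \nu\in\mathbb Z^{nd},$$

that do not vanish identically on $B$. They are nonnegative and sum to $1$. By the last inequality, each is positive only on a set of diameter at most $6\sqrt n\,\epsilon$. At most $4^{nd}$ of them are nonzero somewhere on a given ball of radius $\epsilon$. Their number is thus at most $4^{nd}e^t\le e^{(2n+1)t}$. $\square$

## Appendix B

**Proof of Lemma 2**

We use Barron's sampling method [21], with a cutoff that makes the estimate uniform on all of $\mathbb R^N$. It suffices to approximate $f(t)=\prod_{i\le N}\Lambda(t_i)$ there.

Let $\zeta_0,\dots,\zeta_N$ be independent with density $(1-\cos u)/(\pi u^2)$, whose characteristic function is $\Lambda$. Put $\zeta=(\zeta_1,\dots,\zeta_N)$, $L=(12N/\delta)^2$, and $W(u)=\Lambda(u/L)\cos u$. Since $W(u)=\mathbb E\cos((1+\zeta_0/L)u)$, we have

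$$\mathbb E\,W(\zeta\cdot t)=\mathbb E\,f\big((1+\zeta_0/L)t\big).$$

For $|u|\le1/2$ and all $t$, $|f((1+u)t)-f(t)|\le2N|u|$. Also, $|\zeta_0|>\sqrt L$ with probability at most $2/\sqrt L$. Thus $|\mathbb E\,W(\zeta\cdot t)-f(t)|\le\delta/3$ for all $t$.

By the Vapnik–Chervonenkis theorem [22], there are at most $(N/\delta)^C$ points whose empirical measure is within $\delta/(12L)$ of the law of $\zeta$ on every half-space. Now

$$W(u)=\int W'(v)\mathbf 1_{\{u>v\}}\,dv,\qquad \int|W'|\le4L.$$

Replacing the expectation by the empirical average therefore adds an error of at most $\delta/3$.

Finally, $W$ is bounded by $1$, has Lipschitz constant at most $2$, and vanishes outside $[-L,L]$. Its piecewise linear interpolant with step $\delta/6$ is within $\delta/3$ of it. This interpolant is a combination of $O(L/\delta)$ scaled translates of $\Lambda$, with coefficients bounded by $1$. Substituting it for $W$ completes the proof. $\square$
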